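\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,latexsym,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf Affine quermassintegrals and lattice projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize For a convex body $K$ of volume $1$ and a lattice $\Lambda$ of determinant $1$ in $\R^n$, let $m_k(K,\Lambda)$ be the least volume of a $k$-dimensional lattice projection of $K$, measured in units of the projected lattice. We show that this quantity is governed by the normalized affine quermassintegral
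$$\Phi_{[k]}(K)=\left(\int_{G_{n,k}}\vol_k(P_F(K))^{-n}\,d\nu_{n,k}(F)\right)^{-\frac{1}{kn}}.$$
For a random lattice and any $k\neq n/2$, with probability exponentially close to $1$, the volume $m_k(K,\Lambda)$ is within an absolute constant factor of an explicit multiple of $\Phi_{[k]}(K)^k$; for $k=n/2$ we lose a factor polynomial in $n$. For every lattice we prove the Minkowski-type inequality $m_k(K,\Lambda)^{1/k}\ls c\sqrt n\,\Phi_{[k]}(K)$. Together, these results determine the order of the $k$-th Rankin constant of every convex body when $k\ls n/\log n$. We obtain analogous statements for lattice sections of symmetric convex bodies.
\end{abstract}

\section{Introduction}

The \textit{normalized $k$-th affine quermassintegral} of a convex body $K$ in $\R^n$, where $1\ls k\ls n$, is the quantity
\[
\Phi_{[k]}(K):=\vol_n(K)^{-\frac1n}\left(\int_{G_{n,k}}\vol_k(P_F(K))^{-n}\,d\nu_{n,k}(F)\right)^{-\frac1{kn}}.
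\]
Here $P_F$ is the orthogonal projection onto $F$ and $\nu_{n,k}$ is the invariant probability measure on the Grassmannian. These averages go back to Lutwak \cite{Lutwak}, their affine invariance to Grinberg \cite{Grinberg}, and the normalization to Dafnis and Paouris \cite{DP}. For every $K$ one has
\begin{equation}\label{eq:known}
c_1\sqrt{n/k}\ls\Phi_{[k]}(K)\ls c_2\sqrt{n/k}\,\sqrt{\log(en/k)}.
\end{equation}
The lower bound is due to Paouris and Pivovarov \cite{PP}, and E.~Milman and Yehudayoff \cite{MY} proved Lutwak's conjecture that ellipsoids are the exact minimizers. The upper bound follows from the estimates of Paouris and Pathak \cite[Theorem~1.3]{PPa} for the classical quermassintegrals. Dafnis and Paouris asked about an upper bound of order $\sqrt{n/k}$, and Chasapis and Skarmogiannis \cite{CS} established such a bound for several models of random polytopes.

The case $k=1$ has a classical arithmetic meaning. The quantity $\Phi_{[1]}(K)$ is a normalization of the volume product of $K$ and $(K-K)^{\circ}$. By the theorems of Minkowski and Minkowski--Hlawka, it determines, up to a factor of $2$, how large the lattice width of $K$ can be (see Makai \cite{Makai}). Our purpose is to show that the other affine quermassintegrals play the same role for projections of higher rank.

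Let $\Lambda$ be a lattice in $\R^n$. If $F\in G_{n,k}$ is spanned by vectors of the dual lattice $\Lambda^{\ast}$, then $P_F(\Lambda)$ is a lattice in $F$. We set
\[
m_k(K,\Lambda):=\min_F\frac{\vol_k(P_F(K))}{\det P_F(\Lambda)},
\]
the minimum being taken over all such subspaces. Thus $m_1(K,\Lambda)$ is the lattice width of $K$. For general $k$ these ratios are the volume obstructions to covering that were studied by Kannan and Lov\'{a}sz \cite{KL}. When $K$ is a Euclidean ball, $m_k(K,\Lambda)$ is a multiple of the least determinant of a rank $k$ sublattice of $\Lambda^{\ast}$, an invariant introduced by Rankin \cite{Rankin}.

Our first result computes $m_k(K,\Lambda)$ for a typical lattice. A \textit{random lattice} is a lattice of determinant $1$ distributed according to the $SL_n(\R)$-invariant probability measure. We write $\omega_k$ for the volume of the Euclidean unit ball $B_2^k$, and
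\[
g_{n,k}:=\binom nk\frac{\omega_n\omega_{n-1}\cdots\omega_{n-k+1}}{\omega_1\omega_2\cdots\omega_k}.
\]

\begin{theorem}\label{th:random}
Let $K$ be a convex body of volume $1$ in $\R^n$ and let $1\ls k\ls n-1$, $k\neq n/2$. With probability at least $1-c_12^{-n/2}$, a random lattice $\Lambda$ satisfies
\[
\tfrac12\,g_{n,k}^{-1/n}\,\Phi_{[k]}(K)^k\ls m_k(K,\Lambda)\ls c_2\,g_{n,k}^{-1/n}\,\Phi_{[k]}(K)^k,
\]
where $c_1,c_2>0$ are absolute constants. If $k=n/2$, the same holds with $c_2n^{5/2}$ in place of $c_2$.
\end{theorem}

We stress that the constants refer to the volume itself and not to its $k$-th root. Hence, as $k\to\infty$, with probability tending to $1$,
\[
m_k(K,\Lambda)^{1/k}=(1+o(1))\,g_{n,k}^{-\frac1{kn}}\,\Phi_{[k]}(K),
\]
uniformly in $n>k$ and in $K$. The factor $g_{n,k}^{-1/(kn)}$ has the order of $n^{\frac{n-k}{2n}}$.

The lower bound in Theorem~\ref{th:random} is a first moment computation. For the Euclidean ball it appears in the work of Thunder \cite{Thunder} and of Shapira and Weiss \cite{SW}, and it matches Schmidt's asymptotic count of sublattices \cite{Schmidt}. The substance of the theorem is the upper bound. For $k=1$ it follows from the variance estimate of Rogers \cite{Rogers}. For larger $k$, two subspaces that share a short sublattice are strongly correlated. Moment formulas for sublattices were obtained by Kim \cite{Kim}. Recently Laarhoven \cite{Laarhoven} used a truncated second moment to find, in a random lattice, sublattices of rank proportional to $n$ and Euclidean determinant $n^{\frac{k(n-k)}{2n}+o(n)}$.

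We also truncate a second moment, but for a general body the correlations cannot be computed. We control all of them by an $L^p$--$L^q$ estimate for the Radon transform between two Grassmannians (Proposition~\ref{prop:radon}), which we deduce from Grinberg's inequality for sections. The argument does not use convexity. It applies to an arbitrary positive weight $h$ on $G_{n,k}$ with $h^{-n}$ integrable (Theorem~\ref{th:weight}).

Next, we turn to arbitrary lattices. Minkowski's second theorem for $(K-K)^{\circ}$ and the Bourgain--Milman inequality \cite{BM} give $m_k(K,\Lambda)^{1/k}\ls cn$ when $\vol_n(K)=\det\Lambda$. In view of \eqref{eq:known}, the next theorem gains a factor of almost $\sqrt k$ when $k$ is large.

\begin{theorem}\label{th:all}
Let $K$ be a convex body and $\Lambda$ a lattice in $\R^n$. For every $1\ls k\ls n$,
\[
m_k(K,\Lambda)^{1/k}\ls c\sqrt n\,\Phi_{[k]}(K)\left(\frac{\vol_n(K)}{\det\Lambda}\right)^{1/n},
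\]
where $c>0$ is an absolute constant.
\end{theorem}

Minkowski's argument meets two obstacles here. The set of $k\times n$ matrices $X$ for which $XK$ has small volume is far from convex, and an integer matrix produced by the pigeonhole principle may have small rank. We deal with the first by placing each projection of $K$ in a regular $M$-position, and with the second by counting residue classes modulo all powers of $2$.

Define the \textit{$k$-th Rankin constant} of $K$ by
\[
\gamma_k(K):=\sup\big\{m_k(K,\Lambda)^{1/k}:\det\Lambda=\vol_n(K)\big\}.
\]
Then $\gamma_k(B_2^n)=\omega_k^{1/k}\omega_n^{-1/n}\gamma_{n,k}^{1/(2k)}$, where $\gamma_{n,k}$ is the classical constant of Rankin.

\begin{theorem}\label{th:rankin}
For every convex body $K$ in $\R^n$ and every $1\ls k\ls n-1$,
\[
c_1n^{\frac{n-k}{2n}}\,\Phi_{[k]}(K)\ls\gamma_k(K)\ls c_2\sqrt n\,\Phi_{[k]}(K),
\]
where $c_1,c_2>0$ are absolute constants. In particular, if $k\ls n/\log n$ then $\gamma_k(K)$ and $\sqrt n\,\Phi_{[k]}(K)$ agree up to absolute constants.
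\end{theorem}

So, for $k\ls n/\log n$, a body satisfies the bound considered in \cite{DP} and \cite{CS} precisely when its Rankin constant has the same order as that of the ball. For larger $k$ we do not close the gap $n^{k/(2n)}$ between typical and extremal lattices. As far as we know, the correct exponent is unknown even for the Euclidean constant $\gamma_{2k,k}$; see \cite{GHKN}.

Finally, we state the dual results. For a symmetric convex body $K$, set
\[
s_k(K,\Lambda):=\max_F\frac{\vol_k(K\cap F)}{\det(\Lambda\cap F)}\qquad\hbox{and}\qquad
D_k(K):=\left(\int_{G_{n,k}}\vol_k(K\cap F)^n\,d\nu_{n,k}(F)\right)^{1/n},
\]
where the maximum is over the $k$-dimensional subspaces spanned by vectors of $\Lambda$. Up to normalization, $D_k(K)$ is a dual affine quermassintegral of $K$.

\begin{theorem}\label{th:sections}
Let $K$ be a symmetric convex body in $\R^n$ and let $1\ls k\ls n-1$. Every lattice of determinant $1$ satisfies $s_k(K,\Lambda)\gr(c_1/\sqrt n)^kD_k(K)$. If $k\neq n/2$, then with probability at least $1-c_22^{-n/2}$ a random lattice satisfies
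\[
c_3\,g_{n,k}^{1/n}D_k(K)\ls s_k(K,\Lambda)\ls 2\,g_{n,k}^{1/n}D_k(K).
\]
Here $c_1,c_2,c_3>0$ are absolute constants.
\end{theorem}

\section{Notation and background on Grassmannians and lattices}

Throughout, $c,c_1,c_2,\ldots$ are positive absolute constants, not necessarily the same at each occurrence. We write $a\lesssim b$ if $a\ls cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The space $\R^{k\times n}$ of $k\times n$ matrices carries Lebesgue measure, and $\|\cdot\|$ is the operator norm. We write $[X\ Y]$ for two matrices placed side by side and $(X;Y)$ for $X$ placed above $Y$. Our general references are \cite{AGA} for convex bodies and \cite{GL} for lattices.

The covering number $N(A,B)$ is the least number of translates of $B$ that cover $A$. We use the following form of Pisier's theorem on regular $M$-positions \cite{Pisier}; see also \cite[Chapter~8]{AGA}. The non-symmetric case follows by passing to the difference body and applying the Rogers--Shephard inequality.

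\begin{theorem}[Pisier]\label{th:pisier}
There is an absolute constant $c_0>0$ such that every convex body $C$ in $\R^k$ has a linear image $TC$ of volume $1$ with $N(TC,t\sqrt kB_2^k)\ls e^{c_0k/t}$ for all $t\gr1$.
\end{theorem}

For $F\in G_{n,k}$ let $U_F$ be a matrix whose rows form an orthonormal basis of $F$. The linear Blaschke--Petkantschin formula \cite[Theorem~7.2.1]{SchW} states that, for Borel $f\gr0$,
\begin{equation}\label{eq:BP}
\int_{\R^{k\times n}}f(X)\,dX=g_{n,k}\int_{G_{n,k}}\int_{\R^{k\times k}}f(BU_F)\,|\det B|^{n-k}\,dB\,d\nu_{n,k}(F).
\end{equation}
Almost every $X$ can also be written as $X=B[I_k\ Z]$ with $Z\in\R^{k\times(n-k)}$, and then $dX=|\det B|^{n-k}dB\,dZ$. Comparing with \eqref{eq:BP}, we see that if $F$ is parametrized as the row space of $[I_k\ Z]$, then
\begin{equation}\label{eq:chart}
d\nu_{n,k}(F)=g_{n,k}^{-1}\det(I_k+ZZ^T)^{-n/2}\,dZ.
\end{equation}

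The constants satisfy
\begin{equation}\label{eq:g}
g_{i+j,i}=g_{i+j,j}=\pi^{ij/2}\prod_{l=1}^j\frac{\Gamma(l/2)}{\Gamma((l+i)/2)}.
\end{equation}
We have $\sqrt x/2\ls\Gamma(\frac{x+1}2)/\Gamma(\frac x2)\ls\sqrt{x/2}$ for $x\gr1$, and $r(r-1)\cdots(r-i+1)\gr(r/e)^i$ for integers $r\gr i$. Therefore, for integers $i,l\gr1$,
\begin{equation}\label{eq:gamma}
\left(\frac{l+i-1}{4e}\right)^{i/2}\ls\frac{\Gamma((l+i)/2)}{\Gamma(l/2)}\ls\left(\frac{l+i-1}2\right)^{i/2}.
\end{equation}
Taking $i=\max\{k,n-k\}$ in \eqref{eq:g}, we obtain
\begin{equation}\label{eq:g-order}
(c_1/\sqrt n)^{k(n-k)}\ls g_{n,k}\ls(c_2/\sqrt n)^{k(n-k)}.
\end{equation}

The next inequality is due to Busemann and Straus \cite{BS} and to Grinberg \cite{Grinberg}. Gardner \cite{Gardner} extended it to bounded Borel sets, and the general case follows by monotone convergence.

\begin{theorem}[Busemann-Straus, Grinberg]\label{th:grinberg}
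If $D\subseteq\R^d$ is a Borel set and $1\ls i\ls d-1$, then
\[
\int_{G_{d,i}}\vol_i(D\cap H)^d\,d\nu_{d,i}(H)\ls\frac{\omega_i^d}{\omega_d^i}\,\vol_d(D)^i.
\]
\end{theorem}

A sublattice $L$ of $\Lambda$ is \textit{primitive} if $L=\Lambda\cap\spn\,L$. If $F$ is spanned by vectors of $\Lambda^{\ast}$, then $P_F(\Lambda)$ is the dual of $\Lambda^{\ast}\cap F$. Consequently,
\begin{equation}\label{eq:matrix-form}
m_k(K,\Lambda)=\min_L\,\vol_k(P_{\spn\,L}(K))\det L=\min_X\,\vol_k(XK),
\end{equation}
where $L$ runs over the rank $k$ sublattices of $\Lambda^{\ast}$, and $X$ over the $k\times n$ matrices with linearly independent rows in $\Lambda^{\ast}$. In particular, $m_k(TK,T\Lambda)=m_k(K,\Lambda)$ for all $T\in GL_n(\R)$.

Let $z_1=1$ and $z_k=\zeta(2)\cdots\zeta(k)$, so that $1\ls z_k<3$. The dual of a random lattice is a random lattice. We shall use the mean value formulas of Siegel \cite{Siegel} and Rogers \cite{Rogers}.

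\begin{theorem}[Siegel, Rogers]\label{th:siegel}
Let $\Lambda$ be a random lattice in $\R^n$, let $1\ls r\ls n-1$, and let $f\gr0$ be a Borel function on $\R^{r\times n}$. Then
\[
\E\sum_Xf(X)=\int_{\R^{r\times n}}f(X)\,dX,
\]
where the sum is over the matrices with linearly independent rows in $\Lambda$. If the sum is restricted to bases of primitive sublattices, the right hand side is multiplied by $z_{n-r}/z_n$.
\end{theorem}

We identify the rank $k$ lattices in $\R^n$ with the points of a Borel fundamental domain $\mathcal F_{n,k}$ for the left action of $GL_k(\Z)$ on the $k\times n$ matrices of rank $k$. The \textit{measure} of a set of such lattices is its Lebesgue measure in $\mathcal F_{n,k}$. We call a Borel function $u$ on these matrices, with values in $[0,\infty]$, a \textit{height} if $u(BX)=|\det B|\,u(X)$ for all $B\in GL_k(\R)$. A height depends only on the lattice generated by the rows.

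By Minkowski's computation of the volume of $SL_k(\Z)\backslash SL_k(\R)$ (see \cite{Siegel}), the set $\{B\in\mathcal F_{k,k}:|\det B|\ls t\}$ has measure $z_kt^k/k$. Writing $X=B[I_k\ Z]$ and integrating first in $B$, we get, for every height $u$ and every $T>0$,
\begin{equation}\label{eq:count}
\vol\{X\in\mathcal F_{n,k}:u(X)\ls T\}=\frac{z_k}n\,T^n\int_{\R^{k\times(n-k)}}u([I_k\ Z])^{-n}\,dZ.
\end{equation}

\section{A Radon transform estimate}

Fix $1\ls j<k<n$. For a Borel function $f\gr0$ on $\R^{k\times(n-k)}$ define
\[
Rf(A,W):=\int_{\R^{(k-j)\times(n-k)}}f(W-AY;Y)\,dY,\qquad A\in\R^{j\times(k-j)},\ W\in\R^{j\times(n-k)}.
\]
The row space of $[I_k\ Z]$ contains that of $[I_j\ A\ W]$ exactly when $Z=(W-AY;Y)$ for some $Y$. Thus $R$ integrates over the $k$-dimensional subspaces that contain a given $j$-dimensional one. What matters for us in the next estimate is that its constant does not depend on $n$.

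\begin{proposition}\label{prop:radon}
Let $p=\frac n{n-j}$ and $q=\frac n{n-k}$. Then
\[
\|Rf\|_q^q\ls c^je^{-3k}\,\|f\|_p^q,
\]
where $c>0$ is an absolute constant.
\end{proposition}

The case $n=k+1$ is the endpoint estimate for plane transforms of Drury \cite{Drury} and Christ \cite{Christ}. Its best constant was found by Drouot \cite{Drouot}, and its connection with Theorem~\ref{th:grinberg} is discussed by Rubin \cite{Rubin}. We start from this case, in a mixed-norm form, and then add one column at a time.

For a function $\varphi$ on $\R^k$ and $w\in\R^j$, let $R_A\varphi(w)=\int_{\R^{k-j}}\varphi(w-Ay,y)\,dy$. Set
\[
d=k+1,\qquad i=d-j,\qquad\varepsilon=g_{d,j}\,\frac{\Gamma(d/2)^i}{\Gamma(i/2)^d}.
\]

\begin{lemma}\label{lem:column}
We have $\varepsilon\ls c^je^{-3k}$. Moreover, for every probability density $\varphi$ on $\R^k$ and every $n\gr k+1$,
\begin{equation}\label{eq:column}
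\int\big\|R_A(\varphi^{1-j/n})\big\|_{\frac n{n-k}}^n\,dA\ls\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:g} and \eqref{eq:gamma},
\[
\varepsilon=\prod_{l=1}^j\frac{\pi^{i/2}}{\Gamma(i/2)}\cdot\frac{\Gamma(l/2)}{\Gamma((l+i)/2)}\left(\frac{\Gamma((l+i)/2)}{\Gamma((l+i-1)/2)}\right)^i
\ls\left(\frac{(2\pi e)^{i/2}}{\Gamma(i/2)}\right)^j\ls(ce^{-3i})^j.
\]
Since $ij\gr i+j-1=k$, the first claim follows.

We prove \eqref{eq:column} first for $n=d$. The set
\[
D=\{t(x,1):x\in\R^k,\ 0<|t|\ls\varphi(x)^{1/d}\}\subseteq\R^d
\]
has volume $2/d$. Consider the $i$-dimensional subspace $H=\{(tw-Ay,y,t):y\in\R^{k-j},\,t\in\R\}$, which is the graph of the matrix $Q=[-A\ w]$. The projection of $D\cap H$ onto the last $i$ coordinates has volume $\frac2iR_A(\varphi^{i/d})(w)$, and so
\[
\vol_i(D\cap H)=\frac2i\det(I_i+Q^TQ)^{1/2}\,R_A(\varphi^{i/d})(w).
\]
Theorem~\ref{th:grinberg} and \eqref{eq:chart} now give
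\[
\iint R_A(\varphi^{i/d})(w)^d\,dw\,dA\ls g_{d,i}\,\frac{(i\omega_i/2)^d}{(d\omega_d/2)^i}=\varepsilon,
\]
which is \eqref{eq:column} for $n=d$.

For $n>d$, let $\alpha=d/n$. Then $\varphi^{1-j/n}=(\varphi^{i/d})^{\alpha}\varphi^{1-\alpha}$ and $\frac{n-k}n=\frac\alpha d+(1-\alpha)$. H\"{o}lder's inequality, applied in $y$ and then in $w$, yields
\[
\big\|R_A(\varphi^{1-j/n})\big\|_{\frac n{n-k}}\ls\big\|R_A(\varphi^{i/d})\big\|_d^{\alpha}\,\|R_A\varphi\|_1^{1-\alpha}=\big\|R_A(\varphi^{i/d})\big\|_d^{d/n}.
\]
We raise this to the power $n$ and integrate with respect to $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radon}]
Let $\pi_A=[I_j\ A]$. For $n\gr k$, and for probability densities $\varphi$ on $\R^{k\times(n-k)}$ and $\psi$ on $\R^{j\times(k-j)}\times\R^{j\times(n-k)}$, set
\[
J_n(\varphi,\psi)=\iint\varphi(Z)^{1-j/n}\,\psi(A,\pi_AZ)^{k/n}\,dA\,dZ.
\]
We show by induction on $n$ that $J_n(\varphi,\psi)\ls\varepsilon^{(n-k)/n}$. For $n=k$ there is no variable $Z$, and both sides equal $1$.

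Let $n>k$. Write $Z=[Z'\ x]$, where $x\in\R^k$ is the last column, and let
\[
\varphi'(Z')=\int_{\R^k}\varphi([Z'\ x])\,dx,\qquad\psi'(A,W')=\int_{\R^j}\psi(A,[W'\ w])\,dw.
\]
Fix $Z'$ and put $\varphi_{Z'}(x)=\varphi([Z'\ x])$. For each $A$, the integral with respect to $x$ in $J_n$ equals
\[
\int_{\R^j}R_A(\varphi_{Z'}^{1-j/n})(w)\,\psi(A,[\pi_AZ'\ w])^{k/n}\,dw\ls\big\|R_A(\varphi_{Z'}^{1-j/n})\big\|_{\frac n{n-k}}\,\psi'(A,\pi_AZ')^{k/n}.
\]
We integrate in $A$, using H\"{o}lder's inequality with exponents $n$ and $\frac n{n-1}$, and then Lemma~\ref{lem:column} for the density $\varphi_{Z'}/\varphi'(Z')$. The result is at most
\[
\varepsilon^{\frac1n}\varphi'(Z')^{1-\frac jn}\left(\int\psi'(A,\pi_AZ')^{\frac k{n-1}}dA\right)^{\frac{n-1}n}
=\varepsilon^{\frac1n}\varphi'(Z')^{\frac1n}\left(\int\varphi'(Z')^{1-\frac j{n-1}}\psi'(A,\pi_AZ')^{\frac k{n-1}}dA\right)^{\frac{n-1}n}.
\]
One more application of H\"{o}lder's inequality, now in $Z'$, gives
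\[
J_n(\varphi,\psi)\ls\varepsilon^{\frac1n}J_{n-1}(\varphi',\psi')^{\frac{n-1}n}\ls\varepsilon^{\frac{n-k}n},
\]
and the induction is complete.

Now let $\|f\|_p=1$ and take $\varphi=f^p$. Then $J_n(\varphi,\psi)=\iint Rf\cdot\psi^{k/n}\,dW\,dA$, and $n/k$ is the conjugate exponent of $q$. By duality, $\|Rf\|_q\ls\varepsilon^{1/q}$, and the bound for $\varepsilon$ in Lemma~\ref{lem:column} finishes the proof.
\end{proof}

\section{Random lattices}

Let $1\ls k\ls n-1$ and let $h:G_{n,k}\to(0,\infty)$ be a Borel function with $h^{-n}$ integrable. For a lattice $L$ of rank $k$ we set $u(L)=h(\spn\,L)\det L$, which is a height. Define
\[
m(h,\Lambda):=\inf\{u(L):L\subseteq\Lambda\hbox{ of rank }k\}\qquad\hbox{and}\qquad\tau:=\left(g_{n,k}\int_{G_{n,k}}h^{-n}\,d\nu_{n,k}\right)^{-1/n}.
\]
Theorem~\ref{th:random} will be deduced from the following statement.

\begin{theorem}\label{th:weight}
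Let $\Lambda$ be a random lattice in $\R^n$.
\begin{itemize}
\item[\rm(a)] For every $t>0$ we have $\Prob(m(h,\Lambda)<t\tau)\ls3t^n/n$.
\item[\rm(b)] If $k\neq n/2$, then $\Prob(m(h,\Lambda)\ls c_1\tau)\gr1-c_22^{-n/2}$, where $c_1,c_2>0$ are absolute constants.
\end{itemize}
\end{theorem}

Fix $T>0$ and call a lattice $L$ of rank $k$ \textit{small} if $u(L)\ls T$. By \eqref{eq:count} and \eqref{eq:chart}, the set of small lattices has measure
\begin{equation}\label{eq:V}
V=\frac{z_k}n\,(T/\tau)^n.
\end{equation}

Let $1\ls j\ls k-1$, and let $M$ be a lattice of rank $j$ with basis $X_0\in\mathcal F_{n,j}$. The lattices $L$ of rank $k$ that contain $M$ as a primitive sublattice are those with a basis $(X_0;X_1)$. The matrix $X_1$ is determined by $L$ up to the substitutions
\begin{equation}\label{eq:subst}
X_1\mapsto GX_1+CX_0,\qquad G\in GL_{k-j}(\Z),\ C\in\Z^{(k-j)\times j}.
\end{equation}
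Let $\mathcal F(X_0)$ be a fundamental domain for these substitutions, and let
\[
\Psi_j(M)=\vol\{X_1\in\mathcal F(X_0):u(X_0;X_1)\ls T\}
\]
be the measure of the small extensions of $M$. Proposition~\ref{prop:radon} shows that few lattices $M$ have many small extensions.

\begin{lemma}\label{lem:heavy}
There is an absolute constant $\lambda\gr2$ with the following property. If $k<n/2$, $q=\frac n{n-k}$, and $T$ is chosen so that $V=\lambda^n$, then for every $\theta>0$,
\[
\sum_{j=1}^{k-1}\vol\{M\in\mathcal F_{n,j}:\Psi_j(M)>\theta\}\ls\frac{e^{-3k}}n\,(V/\theta)^q.
\]
\end{lemma}

\begin{proof}
Outside a null set, $X_0=B_0[I_j\ A\ W]$ with $B_0\in GL_j(\R)$. Every $X_1$ can be written uniquely as $X_1=CX_0+[0\ Y_1]$, with $C\in\R^{(k-j)\times j}$ and $Y_1\in\R^{(k-j)\times(n-j)}$, and $dX_1=|\det B_0|^{k-j}dC\,dY_1$. As a fundamental domain for \eqref{eq:subst} we take $C\in[0,1)^{(k-j)\times j}$ and $Y_1\in\mathcal F_{n-j,k-j}$.

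The function $Y_1\mapsto u(X_0;X_1)$ is a height and does not depend on $C$. By row operations, its value at $Y_1=[I_{k-j}\ Y]$ is $|\det B_0|\,u([I_k\ Z])$, where $Z=(W-AY;Y)$. Applying \eqref{eq:count} with $n-j$ and $k-j$ in place of $n$ and $k$, we get
\[
\Psi_j(M)=\frac{z_{k-j}}{n-j}\,|\det B_0|^{-(n-k)}\,Rf(A,W),\qquad\hbox{where}\quad f(Z)=\left(\frac T{u([I_k\ Z])}\right)^{n-j}.
\]
In particular, $\Psi_j^{-1/(n-k)}$ is a height. A second application of \eqref{eq:count} gives
\[
\vol\{M\in\mathcal F_{n,j}:\Psi_j(M)>\theta\}\ls\frac{z_j}n\left(\frac{z_{k-j}}{(n-j)\theta}\right)^q\|Rf\|_q^q.
\]
With $p=\frac n{n-j}$ we have $\|f\|_p^p=nV/z_k$, and hence
\[
\|f\|_p^q\ls(nV)^{q-\frac j{n-k}}\ls(nV)^q\lambda^{-j}.
\]
Since $q<2$ and $n-j>n/2$, Proposition~\ref{prop:radon} shows that
\[
\vol\{M\in\mathcal F_{n,j}:\Psi_j(M)>\theta\}\ls108\,(c/\lambda)^j\,\frac{e^{-3k}}n\,(V/\theta)^q.
\]
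It remains to choose $\lambda\gr2$ so large that $108\sum_{j\gr1}(c/\lambda)^j\ls1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weight}]
By Theorem~\ref{th:siegel}, the expected number of small sublattices of $\Lambda$ is $V$. Thus (a) follows from \eqref{eq:V}.

For (b) we may assume that $k<n/2$. Indeed, the map $L\mapsto\Lambda^{\ast}\cap L^{\perp}$ is a determinant-preserving bijection from the primitive rank $k$ sublattices of $\Lambda$ to the primitive rank $n-k$ sublattices of $\Lambda^{\ast}$. So $m(h,\Lambda)=m(h^{\perp},\Lambda^{\ast})$, where $h^{\perp}(F)=h(F^{\perp})$, and the value of $\tau$ is the same for $h$ and $h^{\perp}$.

Choose $T$ as in Lemma~\ref{lem:heavy}. By \eqref{eq:V} we have $T\ls2\lambda\tau$. Put $\theta=e^{-(n-k)}V$. We say that a lattice $M$ of rank $j\in\{1,\ldots,k-1\}$ is \textit{heavy} if $\Psi_j(M)>\theta$. A lattice of rank $k$ is \textit{good} if it is small and has no heavy primitive sublattice.

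Note that $q-1=\frac k{n-k}$ and $2-q=\frac{n-2k}{n-k}\gr\frac1n$. Integrating the tail estimate of Lemma~\ref{lem:heavy}, we find
\begin{align}
\sum_{j=1}^{k-1}\int_{\{\Psi_j>\theta\}}\Psi_j&\ls\frac q{q-1}\cdot\frac{e^{-3k}}n\,V\,(V/\theta)^{q-1}=\frac{e^{-2k}}k\,V\ls\frac V2,\label{eq:first}\\
\sum_{j=1}^{k-1}\int_{\{\Psi_j\ls\theta\}}\Psi_j^2&\ls\frac2{2-q}\cdot\frac{e^{-3k}}n\,V^2\,(\theta/V)^{2-q}\ls2e^{-n}V^2.\label{eq:second}
\end{align}

The pairs $(M,L)$, with $M$ primitive of rank $j$ in $L$, correspond to the orbits of the block lower triangular subgroup of $GL_k(\Z)$ on the matrices $(X_0;X_1)$. We may compute the measure of a set of orbits by fixing either $L$ or $M$ first. This gives
\[
\int_{\{L\ {\rm small}\}}\#\{M:M\hbox{ is heavy and primitive of rank $j$ in }L\}\,dL=\int_{\{\Psi_j>\theta\}}\Psi_j.
\]
By \eqref{eq:first}, the measure $V'$ of the set of good lattices is therefore at least $V/2$.

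Let $\mathcal N$ be the number of good primitive sublattices of $\Lambda$. Theorem~\ref{th:siegel} gives
\[
\E\,\mathcal N=\frac{V'}{\zeta(n-k+1)\cdots\zeta(n)}\gr(1-c\,2^{-n/2})\,V'.
\]
To bound $\E\,\mathcal N^2$, we sort the ordered pairs $(L,L')$ of good primitive sublattices according to the rank $j$ of $M=L\cap L'$.
\begin{itemize}
\item If $j=k$ then $L=L'$, and the expected number of such pairs is at most $V'$.
\item If $j=0$, the bases of $L$ and $L'$ together form $2k\ls n-1$ linearly independent vectors. By Theorem~\ref{th:siegel}, the expected number of such pairs is at most $V'^2$.
\item If $1\ls j\ls k-1$, then $M$ is primitive in both $L$ and $L'$, so it is not heavy. The pair is determined by the basis $X_0\in\mathcal F_{n,j}$ of $M$ and by two matrices $X_1,X_1'\in\mathcal F(X_0)$ that complete it to bases of $L$ and $L'$. The $2k-j$ rows of $(X_0;X_1;X_1')$ are linearly independent. By Theorem~\ref{th:siegel}, the expected number of such pairs is at most $\int_{\{\Psi_j\ls\theta\}}\Psi_j^2$.
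\end{itemize}
Using \eqref{eq:second} and $V'\gr V/2\gr2^{n-1}$, we conclude that
\[
\E\,\mathcal N^2\ls V'+V'^2+2e^{-n}V^2\ls(1+c\,2^{-n})\,V'^2.
\]
By the Cauchy--Schwarz inequality, $\Prob(\mathcal N>0)\gr(\E\,\mathcal N)^2/\E\,\mathcal N^2\gr1-c_22^{-n/2}$. On this event $m(h,\Lambda)\ls T\ls2\lambda\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Take $h(F)=\vol_k(P_F(K))$. By \eqref{eq:matrix-form} we have $m_k(K,\Lambda)=m(h,\Lambda^{\ast})$, and $\tau$ equals $\tau_k:=g_{n,k}^{-1/n}\Phi_{[k]}(K)^k$. Theorem~\ref{th:weight} proves every assertion except the upper bound for $k=n/2$.

Let $k=n/2$. We may assume that $k\gr2$, since for $n=2$ the statement is vacuous when $c_1\gr2$. By affine invariance and John's theorem, we may also assume that $rB_2^n\subseteq K\subseteq nrB_2^n$ for some $r>0$. If $E\subset F$ have dimensions $k-1$ and $k$, comparison of $P_F(K)$ with a cone and with a cylinder gives
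\[
\frac{2r}k\,\vol_{k-1}(P_E(K))\ls\vol_k(P_F(K))\ls2nr\,\vol_{k-1}(P_E(K)).
\]
We raise the first inequality to the power $-n$ and average over the pairs $E\subset F$. Since $g_{n,k}/g_{n,k-1}=\frac{(k+1)\omega_{k+1}}{k\omega_k}\lesssim1$, we obtain $r\tau_{k-1}\lesssim n\tau_k$.

Now apply Theorem~\ref{th:weight} in rank $k-1$, using part (b) for the projection volumes and part (a) for $h\equiv1$. With probability at least $1-c\,2^{-n/2}$, there is a primitive sublattice $M\subset\Lambda^{\ast}$ of rank $k-1$, with span $E$, such that
\[
\vol_{k-1}(P_E(K))\det M\lesssim\tau_{k-1}\qquad\hbox{and}\qquad\det M\gr\tfrac12g_{n,k-1}^{-1/n}\gtrsim1.
\]
The lattice $P_{E^{\perp}}(\Lambda^{\ast})$ has determinant $1/\det M$, so by Minkowski's theorem it contains a nonzero vector of length at most $c\sqrt n$. Adjoining a preimage of this vector to $M$, we get a sublattice $L$ of rank $k$ with $\det L\lesssim\sqrt n\det M$. Therefore $m_k(K,\Lambda)\lesssim n^{3/2}r\,\tau_{k-1}\lesssim n^{5/2}\tau_k$.
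\end{proof}

\section{Arbitrary lattices}

In this section we prove Theorem~\ref{th:all}. Let $K$ be a convex body of volume $1$. With $c_0$ as in Theorem~\ref{th:pisier}, define
\[
S=\big\{X\in\R^{k\times n}:N(XK,t\sqrt kB_2^k)\ls e^{c_0k/t}\hbox{ for all }t\gr1\big\}.
\]
This is a closed neighborhood of the origin. It is bounded, because for large $t$ the condition places $XK$ in a single ball. Also, $BX\in S$ whenever $X\in S$ and $B\in\R^{k\times k}$ satisfies $\|B\|\ls1$. The first lemma shows that $S$ is large.

\begin{lemma}\label{lem:volume}
We have $\vol(S)^{-\frac1{kn}}\ls4\sqrt n\,\Phi_{[k]}(K)$.
\end{lemma}

\begin{proof}
Fix $F\in G_{n,k}$. Theorem~\ref{th:pisier}, applied to $U_FK$, provides $T_F\in GL_k(\R)$ with $T_FU_F\in S$ and $|\det T_F|=\vol_k(P_F(K))^{-1}$. Substituting $B=B'T_F$, we see that
\[
\int_{\R^{k\times k}}\mathbf 1_S(BU_F)\,|\det B|^{n-k}\,dB\gr\vol_k(P_F(K))^{-n}\int_{\{\|B'\|\ls1\}}|\det B'|^{n-k}\,dB'.
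\]
Let $\mathcal B=\{X\in\R^{k\times n}:\|X\|\ls1\}$. Applying \eqref{eq:BP} to both $S$ and $\mathcal B$, we get $\vol(S)\gr\Phi_{[k]}(K)^{-kn}\,\vol(\mathcal B)$.

A standard Gaussian $k\times n$ matrix has expected norm at most $2\sqrt n$, so it lies in $4\sqrt n\,\mathcal B$ with probability at least $1/2$. Its density is bounded by $1/2$. Hence $\vol(\mathcal B)\gr(4\sqrt n)^{-kn}$.
\end{proof}

Let $\Omega\subset\R^{4k\times n}$ be the set of matrices $(X_1;X_2;X_3;X_4)$ with all $X_l\in S$. The extra rows will give us room to reach rank $k$. The next lemma is our substitute for convexity.

\begin{lemma}\label{lem:rows}
Let $1\ls d\ls k$, and let $Y$ consist of $d$ distinct rows of a matrix in $\Omega-\Omega$. Then
\[
\vol_d(YK)^{1/d}\ls c\,(k/d)^{3/2}.
\]
\end{lemma}

\begin{proof}
We can write $Y=\sum_{l=1}^8Q_lX_l$, where $X_l\in S$ and the $d\times k$ matrices $Q_l$ have norm at most $1$. Then $YK\subseteq\sum_lQ_lX_lK$. Taking $t=k/d$ in the definition of $S$, we cover $YK$ by at most $e^{8c_0d}$ balls of radius $8k^{3/2}/d$ in $\R^d$. The claim follows because $\omega_d^{1/d}\lesssim1/\sqrt d$.
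\end{proof}

We also need a version of Blichfeldt's principle that keeps track of ranks.

\begin{lemma}\label{lem:dyadic}
Let $\Omega\subset\R^{m\times n}$ be a compact set of positive volume. For $s\in\Z$, let $r_s$ be the largest rank of an integer matrix in $2^{-s}(\Omega-\Omega)$. Then, for every $a\in\Z$,
\[
\log_2\vol(\Omega)\ls amn+(m+n)\sum_{s\gr a}r_s.
\]
\end{lemma}

\begin{proof}
Replacing $\Omega$ by $2^{-a}\Omega$, we may assume that $a=0$. By averaging, some translate of $\Omega$ contains a finite set $\mathcal T$ of integer matrices with $\#\mathcal T\gr\vol(\Omega)$. Let $N_s$ be the number of residue classes modulo $2^s$ that meet $\mathcal T$. Then $N_0=1$, and $N_s=\#\mathcal T$ for large $s$.

Fix $X_0\in\mathcal T$. If $X\in\mathcal T$ is congruent to $X_0$ modulo $2^s$, then $2^{-s}(X-X_0)$ is an integer matrix of rank at most $r_s$. Its reduction modulo $2$ also has rank at most $r_s$, and it determines the class of $X$ modulo $2^{s+1}$. Over the field with two elements, an $m\times n$ matrix of rank at most $r$ is the product of an $m\times r$ and an $r\times n$ matrix, so there are at most $2^{(m+n)r}$ such matrices. Thus $N_{s+1}\ls2^{(m+n)r_s}N_s$, and the lemma follows.
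\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Suppose first that $k\ls n/2$. By affine invariance and homogeneity we may assume that $\Lambda=\Z^n$ and $\vol_n(K)=1$. Consider the set $\Omega\subset\R^{4k\times n}$ defined above, and its ranks $r_s$. The set $\Omega-\Omega$ is a bounded star-shaped neighborhood of the origin. Hence $r_s$ is non-increasing, vanishes for large $s$, and is at least $k$ for sufficiently negative $s$.

Let $b$ be the largest integer with $r_b\gr k$. Put $\rho_0=k$ and $\rho_i=r_{b+i}$ for $i\gr1$, and let $d_i=\rho_i-\rho_{i+1}$ for $i\gr0$. Then $\sum_{i\gr0}d_i=k$, and we set
\[
\sigma:=\sum_{i\gr1}\rho_i=\sum_{i\gr0}i\,d_i.
\]
Apply Lemma~\ref{lem:dyadic} with $m=4k$ and $a=b+1$, and divide by $4n$. Since $\vol(\Omega)=\vol(S)^4$, we get
\begin{equation}\label{eq:sigma}
\frac1n\log_2\vol(S)\ls k(b+1)+\Big(\frac kn+\frac14\Big)\sigma\ls k(b+1)+\frac34\sigma.
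\end{equation}

We now build an integer matrix $X$ of rank $k$, starting from the largest $i$ with $\rho_i>0$ and going down to $i=0$. At stage $i$ we already have $\rho_{i+1}$ linearly independent rows. The set $2^{-b-i}(\Omega-\Omega)$ contains an integer matrix of rank at least $\rho_i$, so we can add $d_i$ of its rows and keep all the chosen rows independent. Let $Y_i$ be the block added at this stage.

The set $XK$ is contained in the Cartesian product of the sets $Y_iK$. By Lemma~\ref{lem:rows}, with sums over the indices for which $d_i>0$,
\[
\log_2\vol_k(XK)\ls\sum_id_i\Big(c_1-b-i+\frac32\log_2\frac k{d_i}\Big)=c_1k-bk-\sigma+\frac32\sum_id_i\log_2\frac k{d_i}.
\]
The concavity of the logarithm gives
\[
\sum_id_i\log_2\frac k{d_i}=\frac\sigma6+k\sum_i\frac{d_i}k\log_2\frac{2^{-i/6}k}{d_i}\ls\frac\sigma6+k\log_2\sum_{i\gr0}2^{-i/6}.
\]
Combining these two estimates with \eqref{eq:sigma}, we arrive at
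\[
\log_2\vol_k(XK)\ls c_2k-bk-\frac34\sigma\ls(c_2+1)k-\frac1n\log_2\vol(S).
\]
By \eqref{eq:matrix-form} and Lemma~\ref{lem:volume}, it follows that $m_k(K,\Z^n)^{1/k}\lesssim\vol(S)^{-\frac1{kn}}\lesssim\sqrt n\,\Phi_{[k]}(K)$.

Now let $k>n/2$. We may assume that $\vol_n(K)=\det\Lambda=1$ and, by Theorem~\ref{th:pisier}, that $N(K,\sqrt nB_2^n)\ls e^{c_0n}$. Then $\vol_k(P_F(K))\ls e^{c_0n}n^{k/2}\omega_k\ls c^k$ for every $F\in G_{n,k}$. By Minkowski's second theorem, the product of the first $k$ Euclidean successive minima of $\Lambda^{\ast}$ is at most $(2^n/\omega_n)^{k/n}\ls n^{k/2}$. So $\Lambda^{\ast}$ has a sublattice of rank $k$ with determinant at most $n^{k/2}$, and $m_k(K,\Lambda)^{1/k}\lesssim\sqrt n$. This suffices, because $\Phi_{[k]}(K)\gtrsim1$ by \eqref{eq:known}.
\end{proof}

\section{Rankin constants and lattice sections}

\begin{proof}[Proof of Theorem~\ref{th:rankin}]
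The upper bound is Theorem~\ref{th:all}. For the lower bound we may assume that $\vol_n(K)=1$. Since $3\cdot2^{-n}/n<1$ for $n\gr2$, Theorem~\ref{th:weight}\,(a) with $t=1/2$ provides a lattice of determinant $1$ with $m_k(K,\Lambda)\gr\frac12g_{n,k}^{-1/n}\Phi_{[k]}(K)^k$. We take $k$-th roots and use \eqref{eq:g-order}. The last assertion follows because $n^{k/(2n)}\ls\sqrt e$ when $k\ls n/\log n$.
\end{proof}

\begin{remark}\rm
Let $K_N$ be the symmetric convex hull of $N$ independent uniform points in an isotropic convex body, where $n^2\ls N\ls e^{\sqrt n}$, and let $k\ls n/\log n$. By \cite[Theorem~1.2]{CS} and \eqref{eq:known}, $\Phi_{[k]}(K_N)\asymp\sqrt{n/k}$ with probability at least $1-2/N$. On this event Theorem~\ref{th:rankin} gives $\gamma_k(K_N)\asymp n/\sqrt k$, which is the order of $\gamma_k(B_2^n)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
For $h(F)=\vol_k(K\cap F)^{-1}$ we have $m(h,\Lambda)=s_k(K,\Lambda)^{-1}$ and $\tau^{-1}=g_{n,k}^{1/n}D_k(K)$. The statement about random lattices is therefore a special case of Theorem~\ref{th:weight}.

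The bodies $K\cap F$ and $P_F(K^{\circ})$ are polar to each other in $F$. By the Blaschke--Santal\'{o} and Bourgain--Milman inequalities,
\[
\big(\vol_k(K\cap F)\,\vol_k(P_F(K^{\circ}))\big)^{1/k}\asymp1/k.
\]
Using this twice, together with Theorem~\ref{th:all} for $K^{\circ}$ and $\Lambda^{\ast}$, we get
\[
s_k(K,\Lambda)^{-1/k}\asymp k\,m_k(K^{\circ},\Lambda^{\ast})^{1/k}\lesssim k\sqrt n\left(\int_{G_{n,k}}\vol_k(P_F(K^{\circ}))^{-n}\,d\nu_{n,k}(F)\right)^{-\frac1{kn}}\asymp\sqrt n\,D_k(K)^{-1/k}
\]
for every lattice $\Lambda$ of determinant $1$.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{AGA} S.~Artstein-Avidan, A.~Giannopoulos and V.~D.~Milman, \textit{Asymptotic Geometric Analysis, Part I}, Math. Surveys Monogr. 202, Amer. Math. Soc., 2015.

\bibitem{BM} J.~Bourgain and V.~D.~Milman, \textit{New volume ratio properties for convex symmetric bodies in $\R^n$}, Invent. Math. 88 (1987), 319--340.

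\bibitem{BS} H.~Busemann and E.~G.~Straus, \textit{Area and normality}, Pacific J. Math. 10 (1960), 35--72.

\bibitem{CS} G.~Chasapis and N.~Skarmogiannis, \textit{Affine quermassintegrals of random polytopes}, arXiv:1906.08015.

\bibitem{Christ} M.~Christ, \textit{Estimates for the $k$-plane transform}, Indiana Univ. Math. J. 33 (1984), 891--910.

\bibitem{DP} N.~Dafnis and G.~Paouris, \textit{Estimates for the affine and dual affine quermassintegrals of convex bodies}, Illinois J. Math. 56 (2012), 1005--1021.

\bibitem{Drouot} A.~Drouot, \textit{Sharp constant for a $k$-plane transform inequality}, Anal. PDE 7 (2014), 1237--1252.

\bibitem{Drury} S.~W.~Drury, \textit{Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms}, Illinois J. Math. 28 (1984), 495--512.

\bibitem{GHKN} N.~Gama, N.~Howgrave-Graham, H.~Koy and P.~Q.~Nguyen, \textit{Rankin's constant and blockwise lattice reduction}, CRYPTO 2006, Lecture Notes in Comput. Sci. 4117, 112--130.

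\bibitem{Gardner} R.~J.~Gardner, \textit{The dual Brunn-Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities}, Adv. Math. 216 (2007), 358--386.

\bibitem{Grinberg} E.~L.~Grinberg, \textit{Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies}, Math. Ann. 291 (1991), 75--86.

\bibitem{GL} P.~M.~Gruber and C.~G.~Lekkerkerker, \textit{Geometry of Numbers}, second edition, North-Holland, 1987.

\bibitem{KL} R.~Kannan and L.~Lov\'{a}sz, \textit{Covering minima and lattice-point-free convex bodies}, Ann. of Math. 128 (1988), 577--602.

\bibitem{Kim} S.~Kim, \textit{Mean value formulas on sublattices and flags of the random lattice}, J. Number Theory 241 (2022), 330--351.

\bibitem{Laarhoven} T.~Laarhoven, \textit{Asymptotics of random-lattice enumeration: beyond HKZ via dense sublattices}, arXiv:2610.15265.

\bibitem{Lutwak} E.~Lutwak, \textit{A general isepiphanic inequality}, Proc. Amer. Math. Soc. 90 (1984), 415--421.

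\bibitem{Makai} E.~Makai, Jr., \textit{On the thinnest non-separable lattice of convex bodies}, Studia Sci. Math. Hungar. 13 (1978), 19--27.

\bibitem{MY} E.~Milman and A.~Yehudayoff, \textit{Sharp isoperimetric inequalities for affine quermassintegrals}, J. Amer. Math. Soc. 36 (2023), 1061--1101.

\bibitem{PPa} G.~Paouris and R.~Pathak, \textit{Optimal mean width and metric entropy estimates for convex bodies}, arXiv:2607.29522.

\bibitem{PP} G.~Paouris and P.~Pivovarov, \textit{Small-ball probabilities for the volume of random convex sets}, Discrete Comput. Geom. 49 (2013), 601--646.

\bibitem{Pisier} G.~Pisier, \textit{A new approach to several results of V.~Milman}, J. Reine Angew. Math. 393 (1989), 115--131.

\bibitem{Rankin} R.~A.~Rankin, \textit{On positive definite quadratic forms}, J. London Math. Soc. 28 (1953), 309--314.

\bibitem{Rogers} C.~A.~Rogers, \textit{Mean values over the space of lattices}, Acta Math. 94 (1955), 249--287.

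\bibitem{Rubin} B.~Rubin, \textit{Norm estimates for $k$-plane transforms and geometric inequalities}, Adv. Math. 349 (2019), 29--55.

\bibitem{Schmidt} W.~M.~Schmidt, \textit{Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height}, Duke Math. J. 35 (1968), 327--339.

\bibitem{SchW} R.~Schneider and W.~Weil, \textit{Stochastic and Integral Geometry}, Springer, 2008.

\bibitem{SW} U.~Shapira and B.~Weiss, \textit{A volume estimate for the set of stable lattices}, C. R. Math. Acad. Sci. Paris 352 (2014), 875--879.

\bibitem{Siegel} C.~L.~Siegel, \textit{A mean value theorem in geometry of numbers}, Ann. of Math. 46 (1945), 340--347.

\bibitem{Thunder} J.~L.~Thunder, \textit{Higher-dimensional analogs of Hermite's constant}, Michigan Math. J. 45 (1998), 301--314.

\end{thebibliography}

\medskip

\noindent{\bf Keywords:} convex bodies, affine quermassintegrals, random lattices, Rankin constants, Radon transform.

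\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 11H06, 11H60, 44A12, 52A40.

\end{document}
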